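# The Worst-Case Efficiency of Composite Probit Tests in the Non-Parametric Box-Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite probit regression tests linear hypotheses in the non-parametric Box-Cox model by cutting the response at several thresholds and treating the resulting binary regressions as independent. We ask whether some choice of thresholds and weights always retains a fixed fraction of the semiparametric information. The answer is no. Over designs whose linear predictor has range $\Delta$, the best efficiency that can be guaranteed has exact order $(\log\Delta)/\Delta$. Equal weights attain this order with suitable thresholds, and covariate-dependent weights tailored to the hypothesis cannot beat it. Equally weighted percentiles can have efficiency of order $e^{-c\Delta^2}$, however many are used. A fixed fraction can be guaranteed if the transformed response is unimodal. If it is log-concave, explicit weights on dense thresholds guarantee efficiency $8/9$ for every linear hypothesis in every dimension. This constant is sharp for those weights, and the null law of the tests then lies between $\chi^2_r/2$ and $\chi^2_r$.

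**Keywords:** Box-Cox model, Composite likelihood, Linear hypothesis, Minimax efficiency, Optimal weights, Semiparametric information

## 1 Introduction

A convenient substitute for a likelihood method is easier to recommend when its loss of efficiency is bounded. The Wilcoxon test has efficiency at least $0.864$ relative to the $t$-test (Hodges and Lehmann, 1956). Composite quantile regression has efficiency above $0.70$ relative to least squares (Zou and Yuan, 2008). For composite likelihoods, efficiency is mostly assessed one example at a time (Varin et al., 2011; Nikoloulopoulos, 2023).

This paper concerns the non-parametric Box-Cox model
$$g(Y)=x^T\beta+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{1}$$
in which $g$ is unknown and strictly increasing. Zhou and Zou (2024b) estimate a sparse $\beta$ by composite probit regression (CPR). Zhou and Zou (2024a) use CPR to build likelihood ratio, score and Wald tests of $H_0:\mathbf C\beta=\mathbf t$, and derive their common generalized chi-squared limit. They use equally weighted percentiles of $Y$ and leave the optimization of the weights open, pointing to Bradic et al. (2011). Ham et al. (2026) extend Wald and score tests to streaming data, with given thresholds and weights. Separately, the rank likelihood is known to attain the information bound of (1) under regularity conditions (Bickel and Ritov, 1997; see also Hoff and Basu, 2026). We know of no result that compares CPR with this bound.

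We ask a question that comes before the computation of optimal weights: *if thresholds and weights are chosen as well as possible, how much of the information is CPR guaranteed to keep?*

There are two difficulties. Firstly, the information bound is defined by a Sturm–Liouville problem that generally has no closed-form solution. Secondly, the scores at different thresholds can be negatively correlated once the intercepts are eliminated. An impossibility result must therefore rule out every cancellation that weights could produce.

Our contributions are as follows. Firstly, we find the minimax efficiency, of order $(\log\Delta)/\Delta$, over designs whose linear predictor has range $\Delta$. Hence CPR has no universal guarantee, even with optimal weights. Secondly, we show that the percentile rule can be far worse than this rate. Thirdly, we show that the obstruction comes from the shape of the density of $g(Y)$. Unimodality restores a constant, and log-concavity gives $8/9$ with closed-form weights. Finally, we show that these weights can be estimated at no first-order cost.

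Section 2 defines efficiency. Section 3 gives the minimax results, and Section 4 treats the closed-form weights and the resulting tests. Section 5 is a discussion, and all proofs are in the Appendix.

Throughout, $A\lesssim B$ means $A\le cB$ for an absolute constant $c$, and $\preceq$ is the positive semidefinite order. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$h(u)=\log\frac{\Phi(u)}{\Phi(-u)},\qquad \sigma(u)=\varphi(u)h'(u)=\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)}.$$
A prime on a function of $(x,z)$ denotes the derivative in $z$.

## 2 Non-Parametric Box-Cox Model

The limit law of the partial penalized tests involves only the covariates that are tested or active, so let $x\in\mathbb R^d$ consist of these. A *design* is a vector $\beta$ together with a law of $x$ whose covariance matrix is finite and nonsingular. The error is independent of $x$. A fixed design is represented by its empirical law.

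Write $\eta=x^T\beta$ and $Z=g(Y)$, and let $q(z)=E\varphi(z-\eta)$ be the density of $Z$. The matrix $\mathbf C$ is $r\times d$ of rank $r$.

### 2.1 Composite Probit Regression

A threshold $y$ corresponds to the point $z=g(y)$ and the binary response $\tilde y(z)=1\{Z\ge z\}$. A *weighting* consists of a bounded measurable function $w(x,z)>0$ and a measure $\mu$. Either $\mu$ is counting measure on thresholds $b_1<\dots<b_K$, or it is Lebesgue measure, which represents dense thresholds. Abbreviating $w(x,z)\sigma(z-\eta)$ to $w\sigma$, define
$$m(z)=\frac{E[w\sigma x]}{E[w\sigma]},\qquad H=\int E\big[w\sigma\,(x-m)(x-m)^T\big]\,d\mu,$$
$$\psi=\int w\,h'(z-\eta)\,(x-m)\,\{\tilde y(z)-\Phi(\eta-z)\}\,d\mu,\qquad V=E\psi\psi^T .$$
Here $\psi$ is the composite score with the intercepts eliminated, and $H$ is the Schur complement of the diagonal intercept block in the sensitivity matrix. Set
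$$\Psi=\mathbf CH^{-1}\mathbf C^T,\qquad \mathcal T=\mathbf CH^{-1}VH^{-1}\mathbf C^T .$$

For a fixed design and weights $w(x,b_k)=w_k$, block inversion shows that these are the matrices $\Psi_n$ and $\mathcal T_n$ of Zhou and Zou (2024a). Their Theorem 2 approximates the law of each test statistic by that of
$$\|\Psi^{-1/2}(\mathcal T^{1/2}N+\zeta)\|_2^2,\qquad N\sim N(0,I_r),\quad \zeta=\sqrt n(\mathbf C\beta-\mathbf t).\tag{2}$$

### 2.2 Information and Efficiency

For a function $G(x,z)$ put
$$s_G=\varepsilon G(x,Z)-G'(x,Z),\qquad \mathcal E(G)=E\big[G(x,Z)^2+G'(x,Z)^2\big].$$
Gaussian integration by parts gives $Es_G^2=\mathcal E(G)$, also conditionally on $x$. For $\theta\in C_c^\infty(\mathbb R)$, the submodel $\tau\mapsto(\beta+\tau a,\ g+\tau\,\theta\circ g)$ has score $s_G$ with $G=a^Tx-\theta(z)$. The efficient information $\mathcal I$ (Bickel et al., 1993) is therefore given by
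$$a^T\mathcal Ia=\inf_\theta\ \mathcal E(a^Tx-\theta).\tag{3}$$
By truncation and smoothing, the infimum may be taken over all locally absolutely continuous $\theta$ with $\mathcal E(\theta)<\infty$.

The *efficiency* of a weighting for the hypothesis is
$$\operatorname{eff}(\mathbf C)=\lambda_{\min}\big(\mathcal T^{-1}\mathbf C\mathcal I^{-1}\mathbf C^T\big)\in(0,1].$$
For $r=1$ this is the Pitman efficiency of each of the three tests relative to an efficient test. For $r>1$ it is the smallest ratio, over directions $\zeta$, between the noncentrality parameters of the sandwich Wald test and the efficient Wald test.

## 3 Worst-Case Efficiency of Composite Probit Tests

### 3.1 Assumptions

Each result names the conditions that it uses.

(A1) $\eta$ takes its values in an interval of length $\Delta\ge6$.

(A2) $q$ is unimodal.

(A3) $q$ is log-concave.

Condition (A1) quantifies the assumption $\max_i|x_i^T\beta|=O(1)$ made by Zhou and Zou (2024a). Condition (A3) holds whenever $\eta$ has a log-concave law, so it holds for every $\beta$ if $x$ is log-concave.

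### 3.2 Minimax Results

Under (A1), define the *valley thresholds* as follows. Divide the interval into $\lceil\Delta\rceil$ equal cells and take all their endpoints. In each cell where $q'$ is negative at the left end and positive at the right end, add a minimizer of $q$. This gives at most $2\lceil\Delta\rceil+1$ thresholds.

**Theorem 1.**

*(i) Under (A1), the valley thresholds with equal weights satisfy, for every $\mathbf C$,*
$$\operatorname{eff}(\mathbf C)\gtrsim\frac{\log\Delta}{\Delta}.$$
*If (A2) also holds, these thresholds are equally spaced and $\operatorname{eff}(\mathbf C)\gtrsim1$.*

*(ii) For every $\Delta\ge6$ there is a design with $d=2$ satisfying (A1) in which every weighting has, for the hypothesis $\beta_2=0$,*
$$\operatorname{eff}\lesssim\frac{\log\Delta}{\Delta}.$$

**Remark 3.1.** Part (i) uses the original form of CPR, with one set of thresholds for all hypotheses. Part (ii) allows any number of thresholds, and weights that depend on the covariates, the true parameters and the hypothesis. This extra freedom improves the worst case by at most a constant factor.

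**Remark 3.2.** The design in (ii) has a binary treatment, two distant groups in which the treatment is constant, and a small mixed group between them. The density $q$ has a narrow valley occupied mainly by the mixed group. Heuristically, the number of responses in the valley measures the distance between the outer groups accurately. Positive weights cannot use this count without also using the much noisier treatment comparison inside the mixed group.

The *percentile rule* gives equal weights to the $k/(K+1)$ quantiles of $Z$, $k=1,\dots,K$. Its version for $K=\infty$ is $w=q(z)$ with Lebesgue measure.

**Theorem 2.** *There is an absolute $c>0$ with the following property. For every $\Delta\ge6$, some design with $d=2$ satisfies (A1) and (A3), yet the percentile rule has $\operatorname{eff}\lesssim e^{-c\Delta^2}$ for the hypothesis $\beta_2=0$ and all $1\le K\le\infty$.*

## 4 Composite Probit Tests with Matched Weights

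### 4.1 Matched Weights

The *matched weighting* takes $\mu$ to be Lebesgue measure and
$$w(x,z)=\frac1{h'(z-\eta)}=\frac{\Phi(z-\eta)\Phi(\eta-z)}{\varphi(z-\eta)}.$$
Then $w\sigma=\varphi(z-\eta)$, so that $m(z)=E(x\mid Z=z)$ and $H=E\operatorname{Cov}(x\mid Z)$.

We do not claim this estimating function as new. At each threshold it is the gradient of the matching loss of Auer et al. (1996). A formal linearization also identifies it with that of rank regression with normal errors (Cuzick, 1988; see also Zhou et al., 2008). The new result is the guarantee below.

### 4.2 Efficiency and Limiting Distributions

Put $v=\max\{1,\ \sup_z\operatorname{Var}(\eta\mid Z=z)\}$. Differentiation gives the second-order Tweedie formula $\operatorname{Var}(\eta\mid Z=z)=1+(\log q)''(z)$ (Efron, 2011). Thus (A3) is equivalent to $v=1$.

**Theorem 3.** *Use the matched weighting.*

*(i) If $v<\infty$, then*
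$$V+\frac{\mathcal I}{2v}\preceq\Big(1+\frac1{2v}\Big)H.\tag{4}$$
*Consequently, for every $\mathbf C$,*
$$\operatorname{eff}(\mathbf C)\ge\frac{8v}{(1+2v)^2},\qquad \frac{\Psi}{2v}\preceq\mathcal T\preceq\Psi .$$
*In particular, (A3) gives $\operatorname{eff}(\mathbf C)\ge8/9$ and $\Psi/2\preceq\mathcal T\preceq\Psi$.*

*(ii) If $x$ is Gaussian, then $\operatorname{eff}(\mathbf C)=1$ and $\mathcal T=\Psi-\frac12(\mathbf C\beta)(\mathbf C\beta)^T$.*

*(iii) Under (A3), neither $8/9$ nor $1/2$ can be increased.*

**Remark 4.1.** Under (A3), the null law in (2) lies stochastically between $\chi_r^2/2$ and $\chi_r^2$. For Gaussian $x$ and $\mathbf t=0$ it is exactly $\chi^2_r$. Full efficiency in (ii) parallels the efficiency of normal scores in the normal copula model (Klaassen and Wellner, 1997).

For $K\ge2$ thresholds, put $b_0=b_1$ and $b_{K+1}=b_K$, and use
$$w(x,b_k)=\frac{b_{k+1}-b_{k-1}}{2\,h'(b_k-\eta)}.\tag{5}$$

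**Theorem 4.** *Assume (A3) and use the weights (5), with all gaps $b_{k+1}-b_k$ at most $\delta$. If $b_1+M\le\eta\le b_K-M$ almost surely for some $M>0$, then for an absolute $c$ and every $\mathbf C$,*
$$\operatorname{eff}(\mathbf C)\ge\tfrac89-c(\delta+M^{-2}).$$
*For any design satisfying (A3), $H$ and $V$ converge to their values in Theorem 3 as $\delta\to0$, $b_1\to-\infty$ and $b_K\to\infty$.*

### 4.3 Testing Procedure

1. Fit partial penalized CPR with equal weights to obtain a pilot estimate of $(\beta,b)$.
2. Evaluate (5) at the pilot to obtain weights $\hat w_{ik}$.
3. On the tested and selected covariates, maximize the concave composite log-likelihood with weights $\hat w_{ik}$, with and without the constraint.
4. Form $T_L$, $T_S$, $T_W$ and the plug-in critical value as in Zhou and Zou (2024a), with $\hat w_{ik}$ in place of $w_k$.

**Theorem 5.** *Let the observations be i.i.d., with the design of Section 2 and $K\ge2$ thresholds held fixed. Suppose that the pilot is $\sqrt n$-consistent, and that step 3 uses exactly the covariates in $x$ with probability tending to one. If $\sqrt n(\mathbf C\beta-\mathbf t_n)\to\zeta$, then $T_L$, $T_S$ and $T_W$ converge in law to (2), with $\Psi$ and $\mathcal T$ computed from the true weights (5). The tests have asymptotically correct size.*

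**Remark 4.2.** The total number of covariates enters only through the two assumptions on the pilot. Properties of this kind are established in ultra-high dimensions by Zhou and Zou (2024a, Theorem 1).

## 5 Discussion

The efficiency that CPR can guarantee depends on the shape of the transformed response. A valley in its density can defeat every positive weighting. Under log-concavity, no weighting, and no other regular estimator, can reduce the asymptotic variance under matched weights by more than one ninth.

The results have limits. The valley thresholds depend on unknown parameters, as optimal weights would. The designs in Theorems 1(ii) and 2 contain rare subpopulations, so they describe worst cases at large sample sizes. We have not determined the constant in the rate $(\log\Delta)/\Delta$. Finally, $8/9$ is sharp for the matched weighting, but another weighting may have a better worst case under (A3).

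## References

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Adv. Neural Inf. Process. Syst.* 8.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. R. Stat. Soc. B* 73.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80.

Chernoff, H. (1981). A note on an inequality involving the normal distribution. *Ann. Probab.* 9.

Cuzick, J. (1988). Rank regression. *Ann. Statist.* 16.

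Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27.

Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.

Nikoloulopoulos, A. K. (2023). Efficient and feasible inference for high-dimensional normal copula regression models. *Comput. Statist. Data Anal.* 179.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Tukey, J. W. (1948). Approximate weights. *Ann. Math. Statist.* 19.

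Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica* 21.

Zhou, H. and Zou, H. (2024a). A non-parametric Box-Cox approach to robustifying high-dimensional linear hypothesis testing. arXiv preprint.

Zhou, H. and Zou, H. (2024b). The nonparametric Box-Cox model for high-dimensional regression analysis. *J. Econometrics* 239.

Zhou, X.-H., Lin, H. and Johnson, E. (2008). Non-parametric heteroscedastic transformation regression models for skewed data with an application to health care costs. *J. R. Stat. Soc. B* 70.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36.

## A Appendix

### A.1 Lemma

We have $h'(u)=R(u)+R(-u)$, where $R(u)=\varphi(u)/\Phi(-u)$ is convex, $R(u)>u$ and $0<R'<1$ (Sampford, 1953). With $\kappa=\sqrt{8/\pi}$, it follows that
$$|h''|\le1,\qquad \max(\kappa,|u|)\le h'(u)\le\kappa+|u|.\tag{6}$$

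For a nonzero $a\in\mathbb R^d$, write $f=a^Tx$ and $F(x,z)=f-a^Tm(z)$. Let $H_a=a^THa$, $V_a=a^TVa$ and $I_a=a^T\mathcal Ia$, and put
$$\langle G\rangle=E\int w\sigma FG\,d\mu .$$
The definition of $m$ gives $\langle a_1^Tx\rangle=a^THa_1$ for every $a_1$, and $\langle\theta\rangle=0$ for every bounded function $\theta$ of $z$ alone.

**Lemma 1.** *The following hold for every weighting.*

*(i) $V\preceq\Lambda(\sup w)H$, where $\Lambda=\sup_z\int e^{-\kappa|z-z'|/2}\,d\mu(z')$.*

*(ii) Suppose that for each $x$, $G(x,\cdot)$ is locally Lipschitz with derivative of polynomial growth. Then*
$$E[a^T\psi\,s_G\mid x]=\int w\sigma FG\,d\mu.$$
*Hence $\langle G\rangle^2\le V_a\,\mathcal E(G)$ whenever $\mathcal E(G)<\infty$.*

*(iii) $H$, $V$ and $\mathcal I$ are positive definite, $H_a^2\le V_aI_a$, and $V\succeq H\mathcal I^{-1}H$.*

*Proof.* The matrix $H$ is finite because $E[w\sigma F^2]\le E[w\sigma f^2]$. It is positive definite because $w\sigma>0$.

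Given $x$, the variable $h'(z-\eta)\tilde y(z)$ has variance $\sigma(z-\eta)$. The correlation of $\tilde y(z)$ and $\tilde y(z')$ is
$$\exp\{-|h(z-\eta)-h(z'-\eta)|/2\}\le e^{-\kappa|z-z'|/2}.$$
Expanding the square and using $2|AB|\le A^2+B^2$ gives $E[(a^T\psi)^2\mid x]\le\Lambda\int w^2\sigma F^2d\mu$. This proves (i), and shows that the integral defining $\psi$ converges in $L^2$.

Since $(G\varphi(z-\eta))'=-\{(z-\eta)G-G'\}\varphi(z-\eta)$, we have
$$E[s_G\mid x]=0,\qquad E[s_G\,\tilde y(z)\mid x]=G(x,z)\varphi(z-\eta).$$
Integrating in $z$ and applying Cauchy–Schwarz gives (ii). Taking $G=a_1^Tx-\theta$ and using (3) yields $(a^THa_1)^2\le V_aI_{a_1}$ for all $a,a_1$, which gives (iii). ∎

### A.2 Proof of Theorem 1(i)

Efficiency is unchanged by scaling the weights, so take $w=1$. The thresholds have gaps at most one, and any unit interval contains a bounded number of them. Hence $V\preceq cH$ for an absolute $c$, by Lemma 1(i).

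Since $q'=0$ at each added point, every $k<K$ satisfies $q'(b_{k+1})\le0$ or $q'(b_k)\ge0$. Put $\tau_k=b_{k+1}$ in the first case and $\tau_k=b_k$ otherwise. Define
$$\sigma_k=\sigma(b_k-\eta),\quad m_k=a^Tm(b_k),\quad d_k=m_{k+1}-m_k,\quad H_k=E[\sigma_k(f-m_k)^2].$$
Then $H_a=\sum_kH_k$. Also put $Q(z)=E\sigma(z-\eta)$. We construct a trial function for (3).

**Step 1: Show that $d_k^2Q(\tau_k)\lesssim H_k+H_{k+1}$.**

By reflection, it suffices to treat $\tau_k=b_{k+1}$. Put $u=b_{k+1}-\eta$. The condition $q'(b_{k+1})\le0$ says that $E[u\varphi(u)]\ge0$. By (6),
$$E[\sigma(u);u<-1]\le4E[|u|\varphi(u);u<0]\le4E[u\varphi(u);u>0]\le4E[\sigma(u);u>0].$$
Thus $Q(\tau_k)\le5E[\sigma(u);u\ge-1]$.

For $u\ge-1$ and $0\le s\le1$, we have $\varphi(u-s)\ge e^{-3/2}\varphi(u)$ and $h'(u-s)\ge(1-1/\kappa)h'(u)$. Therefore $Q(\tau_k)\lesssim E\min(\sigma_k,\sigma_{k+1})$. The claim follows by taking expectations in
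$$d_k^2\min(\sigma_k,\sigma_{k+1})\le2\sigma_k(f-m_k)^2+2\sigma_{k+1}(f-m_{k+1})^2 .$$

**Step 2: Show that $\theta_0(z)=m_1+\sum_kd_k1\{z>\tau_k\}$ satisfies $E(f-\theta_0(Z))^2\lesssim H_a$.**

Because the gaps are at most one, $P(b_k<Z<b_{k+1}\mid x)\lesssim\sigma_k+\sigma_{k+1}$. If $\tau_k=b_{k+1}$, then $\theta_0=m_k$ on this cell. Its contribution is at most a constant times
$$E[(\sigma_k+\sigma_{k+1})(f-m_k)^2]\le H_k+2H_{k+1}+2d_k^2Q(\tau_k)\lesssim H_k+H_{k+1}.$$
The case $\tau_k=b_k$ is symmetric.

Since $b_1\le\eta\le b_K$, we have $P(Z<b_1\mid x)\lesssim\sigma_1$ and $P(Z>b_K\mid x)\lesssim\sigma_K$. The two tails thus contribute at most a constant times $H_1+H_K$. Summing proves the claim.

**Step 3: Smooth the jumps.**

We choose intervals $J_k$ of a common length $\ell\le1$, each with endpoint $\tau_k$, such that $q\le2Q(\tau_k)$ on $J_k$.

In general, take $\ell=\log(1+\Delta)/\Delta$. Convexity gives $e^{\ell|u|}\le1+|u|$ for $|u|\le\Delta$. For $|s|\le\ell$ it follows that
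$$\varphi(u+s)\le(1+|u|)\varphi(u)\le2\sigma(u).$$
Taking $u=\tau_k-\eta$ and averaging shows that $J_k=[\tau_k,\tau_k+\ell]$ works.

Under (A2) no threshold is added to the grid. Take $\ell=1$ and place $J_k$ on the side of $\tau_k$ away from the mode. Then $q\le q(\tau_k)\le Q(\tau_k)$ on $J_k$.

Obtain $\theta$ from $\theta_0$ by replacing the $k$th jump with a linear ramp on $J_k$. The intervals have bounded overlap, so Step 1 gives
$$E\big[(\theta-\theta_0)^2(Z)+\theta'(Z)^2\big]\lesssim\sum_kd_k^2(1+\ell^{-2})\,\ell\,Q(\tau_k)\lesssim H_a/\ell .$$
With Step 2, this proves $I_a\lesssim H_a/\ell$ for all $a$. Hence $H^{-1}VH^{-1}\preceq cH^{-1}\preceq(c'/\ell)\,\mathcal I^{-1}$ for an absolute $c'$, so $\operatorname{eff}(\mathbf C)\gtrsim\ell$. ∎

### A.3 Proof of Theorem 1(ii)

Let $L=\Delta/2-1\ge2$, $\rho=L\varphi(L)$ and $\beta=(1,0)^T$. With probability $\rho$, let $x_1=0$ and let $x_2$ be a fair random sign. Otherwise let $x_1$ be uniform on $\{\pm L,\pm(L+1)\}$ and let $x_2=\operatorname{sign}(x_1)$.

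**Step 1: Show that every weighting has $\mathcal T\gtrsim1/\rho$.**

Choose $a=(\gamma,1)^T$ with $(Ha)_1=0$. Then
$$\mathcal T=V_a/H_a^2,\qquad\langle x_1\rangle=0,\qquad\langle x_2\rangle=H_a .$$
Index the six design points by $i$, and let $\pi_i(z)$ be the probability of point $i$ multiplied by its value of $w\sigma$. If $G$ depends only on $x$, then
$$\langle G\rangle=\sum_{i<j}c_{ij}(f_i-f_j)(G_i-G_j),\qquad c_{ij}=\int\frac{\pi_i\pi_j}{\sum_l\pi_l}\,d\mu>0.\tag{7}$$
If $\gamma>0$, a strictly larger $x_1$ always gives a strictly larger $f$. Then (7) gives $\langle x_1\rangle>0$, which is impossible. So $\gamma\le0$.

Write $x_2=S+U$, where $S=\operatorname{sign}(x_1)$ with $\operatorname{sign}(0)=0$, and $U=x_21\{x_1=0\}$. Since $\mathcal E(U)=\rho$, Lemma 1(ii) gives $\langle U\rangle\le\sqrt{\rho V_a}$.

*Case $\gamma\le-1/L$.* The function $U-S$ takes the values $\pm1$, and $f\,(U-S)\ge0$ at all six points. So (7) gives $\langle U-S\rangle\ge0$, and
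$$H_a=\langle U\rangle+\langle S\rangle\le2\sqrt{\rho V_a}.$$

*Case $-1/L<\gamma\le0$.* Now $|f|\le1$ at all six points. Hence $|a^Tm|\le1$, and so $FU\ge0$. Put $\theta(z)=\max\{-1,\min(1,Lz)\}$ and write $x_2-\theta=G_0+G_1$, where
$$G_0=U\,(1-x_2\theta),\qquad G_1=(x_2-\theta)1\{x_1\ne0\}.$$
Because $0\le1-x_2\theta\le2$, we have $\langle G_0\rangle\le2\langle U\rangle$. Both $G_1$ and $G_1'$ vanish when $x_2z>1/L$, so
$$\mathcal E(G_1)\le(4+L^2)\,\Phi(-L+1/L)\lesssim\rho .$$
Using $\langle\theta\rangle=0$, we obtain $H_a=\langle G_0\rangle+\langle G_1\rangle\lesssim\sqrt{\rho V_a}$.

In both cases $\mathcal T\gtrsim1/\rho$.

**Step 2: Show that $(\mathcal I^{-1})_{22}\lesssim(\log L)/(L\rho)$.**

By (3), $1/(\mathcal I^{-1})_{22}$ is the infimum of $E_0=\mathcal E(x_2+\gamma x_1-\theta)$ over all $\gamma$ and $\theta$. Let $\bar\theta(y)$ be the average of $\theta$ on $[y-\frac12,y+\frac12]$. Each outer design point has probability at least $1/5$, so
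$$|\operatorname{sign}(y)+\gamma y-\bar\theta(y)|\lesssim\sqrt{E_0},\qquad y\in\{-L,L,L+1\}.$$
Since $q\gtrsim1$ on $[L-\frac12,L+\frac32]$, we also have $|\bar\theta(L+1)-\bar\theta(L)|\lesssim\sqrt{E_0}$. It follows that $|\gamma|\lesssim\sqrt{E_0}$. Comparing $y=L$ with $y=-L$ and applying Cauchy–Schwarz gives
$$1\lesssim L\sqrt{E_0}+\int_{|z|\le L+1/2}|\theta'|\,dz\le(L+\sqrt B)\sqrt{E_0},\qquad B=\int_{|z|\le L+1/2}\frac{dz}{q(z)}.$$

Put $z_0=2(\log L)/L<1$. We bound $q$ on three regions:

- On $|z|\le z_0$, we have $q\ge\rho\varphi(1)$.
- On $z_0\le|z|\le L$, we have $q\gtrsim\varphi(L-|z|)\ge\varphi(L)e^{L|z|/2}$.
- On $L\le|z|\le L+\frac12$, we have $q\gtrsim1$.

Therefore
$$B+L^2\lesssim\frac{\log L}{L\rho}+\frac1{L^2\varphi(L)}+L^2\lesssim\frac{\log L}{L\rho}.$$
This proves Step 2. The two steps give $\operatorname{eff}=(\mathcal I^{-1})_{22}/\mathcal T\lesssim(\log L)/L$. ∎

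### A.4 Proof of Theorem 2

Let $x_1$ be standard normal conditioned on $[0,\Delta]$, and let $\beta=(1,0)^T$. Then (A1) and (A3) hold. Normalize the percentile rule so that $d\nu=w\,d\mu$ is a probability measure. For every $K$, the $\nu$-measure of a half-line is at most twice the probability that $Z$ falls in it.

Put $A(y)=\int\sigma(z-y)\,d\nu(z)$. The tails of $Z$ are sub-Gaussian uniformly in $\Delta$. Hence $\nu$ puts mass at least $1/2$ on a fixed bounded interval, and $1\lesssim A\lesssim1$ on $[0,1]$. Splitting the integral at $\Delta/2$ gives $A\lesssim\epsilon$ on $[\Delta-1,\Delta]$, where $\epsilon=e^{-c\Delta^2}$ for a small absolute $c>0$.

Let $x_2=\xi\,\omega(x_1)$, where $\xi$ is an independent fair sign. Take $\omega$ to be constant on each of these two intervals and zero elsewhere, with
$$E[\omega^2;\,x_1\le1]=\epsilon,\qquad E[\omega^2;\,x_1\ge\Delta-1]=1-\epsilon .$$
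By symmetry in $\xi$, the matrices $H$, $V$ and $\mathcal I$ are diagonal, the second coordinate of $m$ vanishes, and $\mathcal I_{22}=1$. We have $H_{22}=E[\omega^2A]\lesssim\epsilon$. Lemma 1(ii) with $G=x_2A(x_1)$ gives $V_{22}\ge E[\omega^2A^2]\gtrsim\epsilon$. Hence $\operatorname{eff}=H_{22}^2/V_{22}\lesssim\epsilon$. ∎

### A.5 Proof of Theorem 3

We use alternating conditional expectations, as in Breiman and Friedman (1985):
$$f_0=f,\quad f_1=E(f_0\mid Z),\quad f_2=E(f_1\mid x),\quad f_3=E(f_2\mid Z).$$
Put $N_j=Ef_j^2$, $D=N_1-N_2$ and $\tilde D=N_2-N_3$. Then $F(x,Z)=f_0-f_1$ and $H_a=N_0-N_1$. Since $Ef_0f_2=N_1$ and $Ef_1f_3=N_2$,
$$E(f_0-f_2)^2=H_a-D,\qquad E(f_1-f_3)^2=D-\tilde D.\tag{8}$$
In particular, $\tilde D\le D$.

**Step 1: Show that $V_a\le H_a-D/2$.**

We follow the Hermite expansion method of Chernoff (1981). Let $P_j$ be the orthonormal Hermite polynomials, and put $c_j=E[F(x,Z)P_j(\varepsilon)\mid x]$. For $G=P_j(z-\eta)$ we have $s_G=\sqrt{j+1}\,P_{j+1}(\varepsilon)$. As $E(\psi\mid x)=0$, Lemma 1(ii) gives
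$$a^T\psi=\sum_{j\ge0}\frac{c_j\,P_{j+1}(\varepsilon)}{\sqrt{j+1}},\qquad V_a=\sum_{j\ge0}\frac{Ec_j^2}{j+1},\qquad H_a=\sum_{j\ge0}Ec_j^2.\tag{9}$$
Thus $V_a\le(H_a+Ec_0^2)/2$. Since $c_0=f_0-f_2$, the claim follows from (8).

**Step 2: Show that $I_a\le H_a+vD$.**

Differentiating $f_3(z)=E[f_2\,\varphi(z-\eta)]/q(z)$ gives $f_3'(z)=\operatorname{Cov}(f_2,\eta\mid Z=z)$. Hence
$$E f_3'(Z)^2\le v\,E\operatorname{Var}(f_2\mid Z)=v\tilde D .$$
Take $\theta=f_3$ in (3). The variable $f_0-f_1$ is orthogonal to functions of $Z$, so
$$I_a\le H_a+(D-\tilde D)+v\tilde D\le H_a+vD .$$
Eliminating $D$ between Steps 1 and 2 proves (4).

**Step 3: Derive the remaining claims of (i).**

This is a Kantorovich-type argument (compare Tukey, 1948). Put $\alpha=1/(2v)$. For $y\in\mathbb R^d$ and $a=H^{-1}y$, inequality (4) gives
$$V_a\le(1+\alpha)\,a^Ty-\alpha\,a^T\mathcal Ia\le\frac{(1+\alpha)^2}{4\alpha}\,y^T\mathcal I^{-1}y,$$
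where the second inequality maximizes over $a$. This is the efficiency bound.

Next put $\lambda=V_a/H_a$. Lemma 1(iii) and (4) give $\lambda+\alpha/\lambda\le1+\alpha$, that is, $\alpha\le\lambda\le1$. Hence $\alpha\Psi\preceq\mathcal T\preceq\Psi$.

**Step 4: Prove (ii).**

For Gaussian $x$, the function $m$ is affine with slope $\operatorname{Cov}(x,\eta\mid Z)=H\beta$. Thus $c_0$ is affine in $x$, $c_1=-a^TH\beta$, and $c_j=0$ for $j\ge2$. By (9), $V=H-H\beta\beta^TH/2$, which gives the formula for $\mathcal T$.

Moreover $a^T\psi=s_G$ for $G=c_0+c_1(z-\eta)/2$. This has the form $a_1^Tx-\theta(z)$ with $\theta$ affine, and $\langle\theta\rangle=E[F\theta(Z)]=0$. So $a^THa_1=\langle G\rangle=V_a$ and $I_{a_1}\le\mathcal E(G)=V_a$. It follows that
$$a^TH\mathcal I^{-1}Ha\ge(a^THa_1)^2/I_{a_1}\ge V_a .$$
With Lemma 1(iii), this gives $V=H\mathcal I^{-1}H$.

**Step 5: Prove (iii).**

Let $0<\delta<1$ and $x_1\sim N(0,1/\delta-1)$. With $x=x_1$ and $\beta=\mathbf C=1$, part (ii) gives $\mathcal T/\Psi=(1+\delta)/2$, which tends to $1/2$ as $\delta\to0$.

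For the constant $8/9$, take $\beta=(1,0)^T$ and $x_2=P_2(\bar x_1)+\sqrt{2\delta}\,\xi$. Here $\bar x_1$ is $x_1$ standardized, and $\xi$ is an independent standard normal variable. Then $Z$ is Gaussian. The symmetry $(x_1,\varepsilon)\mapsto(-x_1,-\varepsilon)$ makes $H$, $V$ and $\mathcal I$ diagonal. For $a=(0,1)^T$,
$$N_0=1+2\delta,\qquad f_1=(1-\delta)P_2(\sqrt\delta Z),\qquad f_2=(1-\delta)^2P_2(\bar x_1).$$
Hence $H_a=4\delta+O(\delta^2)$ and $D=2\delta+O(\delta^2)$. Also $c_2=-\delta(1-\delta)$ and $c_j=0$ for $j>2$, so (9) gives
$$V_a=H_a-D/2-c_2^2/6=3\delta+O(\delta^2).$$

For $\theta=\sum_j\theta_jP_j(\sqrt\delta z)$ we have $\mathcal E(\theta)=\sum_j(1+j\delta)\theta_j^2$. Minimizing in (3) gives
$$I_a=1+2\delta-\frac{(1-\delta)^2}{1+2\delta}=6\delta+O(\delta^2).$$
The efficiency for $\beta_2=0$ is $H_a^2/(V_aI_a)$, which tends to $16/18=8/9$. ∎

### A.6 Proof of Theorem 4

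Mark the quantities for the weights (5) with a superscript $K$. At $b_k$ we have $w\sigma=\delta_k\varphi(b_k-\eta)$, where $\delta_k=(b_{k+1}-b_{k-1})/2$. So $m$ and $F$ agree there with their values under the matched weighting.

Put $\|G\|_x^2=E[G^2+G'^2\mid x]$. The derivative bound in Step 2 of A.5, applied to $f_1$, gives $E\|F\|_x^2\le2H_a$. From $\varepsilon G=s_G+G'$ we get $E[\varepsilon^2G^2\mid x]\le4\|G\|_x^2$. For $\phi(z)=FG\,\varphi(z-\eta)$, Cauchy–Schwarz then yields
$$\int|\phi'|\le3\|F\|_x\|G\|_x,\qquad\int_{|z-\eta|>M}|\phi|\le4M^{-2}\|F\|_x\|G\|_x .$$
The points of $[b_1,b_K]$ whose nearest threshold is $b_k$ form an interval of length $\delta_k\le\delta$. Therefore
$$\Big|\sum_k\delta_k\phi(b_k)-\int\phi\Big|\le(3\delta+4M^{-2})\|F\|_x\|G\|_x.\tag{10}$$

Let $\epsilon=\delta+M^{-2}$. Taking $G=F$ in (10) gives $|H_a^K-H_a|\le8\epsilon H_a$. For polynomial $G$, Lemma 1(ii) identifies the left side of (10) with $|E[a^T(\psi^K-\psi)s_G\mid x]|$. Given $x$, these $s_G$ are dense among the centered square-integrable functions of $\varepsilon$, and have norm $\|G\|_x$. Hence
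$$E\{a^T(\psi^K-\psi)\}^2\le32\epsilon^2H_a .$$

For small $\epsilon$, these two bounds and (4) give $V^K+\mathcal I/2\preceq(3/2+c'\epsilon)H^K$ with $c'$ absolute. The argument of Step 3 of A.5 now gives $\operatorname{eff}\ge2/(3/2+c'\epsilon)^2$. For larger $\epsilon$, the claim holds after increasing $c$.

For a general design, (10) holds with $4M^{-2}$ replaced by $\min\{1,4M(x)^{-2}\}$, where $M(x)=\min(\eta-b_1,\,b_K-\eta)_+$. Dominated convergence proves the last assertion. ∎

### A.7 Proof of Theorem 5

Work on the event that the correct covariates are retained. Let $\vartheta^*$ be the true value of $(\beta,b)$ and $\tilde\vartheta$ the pilot. Let $M_n(\vartheta;\vartheta')$ be the average composite log-likelihood at $\vartheta$, with the weights (5) evaluated at $\vartheta'$. Let $\mathbf K$ and $\mathbf V$ be the full sensitivity and variability matrices at the true weights. The matrix $\mathbf K$ is positive definite because its intercept block and $H$ are.

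By (6), near $\vartheta^*$ the weights are positive and bounded, with continuous gradients of order $1+\|x\|$. The second derivative of $-\log\Phi$ is bounded by one. The uniform law of large numbers therefore gives $-\nabla^2M_n\to\mathbf K$ in probability, uniformly on shrinking neighborhoods of $(\vartheta^*,\vartheta^*)$.

The derivative of $\nabla M_n(\vartheta^*;\vartheta')$ in $\vartheta'$ is an average of terms with conditional mean zero given $x$. They have an integrable envelope, because $E\|x\|^2<\infty$ and
$$E\big[h'(b_k-\eta)\,|\tilde y(b_k)-\Phi(\eta-b_k)|\ \big|\ x\big]=2\varphi(b_k-\eta).$$
This derivative is thus $o_p(1)$ uniformly near $\vartheta^*$. Since the pilot is $\sqrt n$-consistent,
$$U_n:=\sqrt n\,\nabla M_n(\vartheta^*;\tilde\vartheta)=\sqrt n\,\nabla M_n(\vartheta^*;\vartheta^*)+o_p(1)\ \Rightarrow\ N(0,\mathbf V).$$

In the coordinate $u=\sqrt n(\vartheta-\vartheta^*)$, the centered criterion $nM_n$ is therefore $u^TU_n-u^T\mathbf Ku/2+o_p(1)$. This expansion and the corresponding one for the gradient hold uniformly on compact sets. By concavity, the constrained and unconstrained maximizers are within $o_p(1)$ of those of the quadratic. With $\mathbf C_0=(\mathbf C,0)$, substitution shows that each of the three statistics equals
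$$\|\Psi^{-1/2}(\mathbf C_0\mathbf K^{-1}U_n+\zeta)\|_2^2+o_p(1).$$
Since $\mathbf C_0\mathbf K^{-1}\mathbf V\mathbf K^{-1}\mathbf C_0^T=\mathcal T$, the limit is (2).

The plug-in estimates of $\Psi$ and $\mathcal T$ are consistent by the same uniform law of large numbers. The limiting null distribution function is continuous and strictly increasing on $(0,\infty)$. Hence the critical value converges, and the size tends to the nominal level. ∎
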